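# Complete Synthesis of Reachability Witnesses of Bounded Width, and a Degree Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadi, Chatterjee, Fu, Goharshady and Mahdavi prove reachability in polynomial programs by synthesizing inductive reachability witnesses. Their polynomial-time reduction to quadratic programming (QP) is only semi-complete: it needs bounded witnesses, strong target inequalities and sufficiently large degree parameters.

We give a sound and complete polynomial-time reduction that needs none of these. It applies when branching is bounded and both program and witness have bounded *width*, meaning that each step involves boundedly many quadratic expressions. The degrees and the numbers of variables and locations are unrestricted. For linear programs with boundedly many transitions and boundedly many inequalities per assertion, we synthesize linear witnesses in polynomial time, without a QP solver.

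We also prove matching lower bounds. For such linear programs, with bounds of at least 3 transitions and 30 inequalities, existence of a witness is in P for degree 1, is ∃ℝ-complete for degree 2, and is ∃∀ℝ-complete for each higher fixed degree. Hence no sound and complete polynomial-time reduction to QP covers all polynomial witnesses unless ∃∀ℝ = ∃ℝ.

## 1 INTRODUCTION

***Reachability Witnesses.*** A path to a bug can be far too long to write down. Asadi et al. [2020] replace the path by an *Inductive Reachability Witness* (IRW). This is a set of states in which an execution can remain until it meets the target, together with a ranking function that forces progress. A universal witness (UIRW) gives the same guarantee under every resolution of the non-determinism.

***Previous Works on Synthesis.*** The main result of Asadi et al. [2020, Theorems 13–15] reduces witness synthesis to QP. The reduction takes polynomial time when the degree $d$, the number $k$ of inequalities per assertion, the branching $\beta$ and four degree parameters $\Upsilon_1,\dots,\Upsilon_4$ are fixed. Completeness is asserted for explicitly bounded witnesses, strong target inequalities and large enough $\Upsilon_i$. The required $\Upsilon_i$ depend on the instance, so completeness and polynomial time are not obtained together.

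Later reductions for program sketches [Goharshady et al. 2023], temporal properties [Chatterjee et al. 2024] and games [Chatterjee et al. 2026] are also semi-complete. The linear algorithm of Asadi et al. is complete, but it still ends in a non-convex QP.

***Our Focus.*** We ask when one reduction can be both complete and polynomial-time, and when the QP can be avoided. The number of program variables is always part of the input.

***Our Approach.*** We do not search for a Positivstellensatz identity. We show that each proof obligation depends on the state only through a few quadratic functions. We then describe the joint range of these functions by a formula with a constant number of variables.

***Our Contributions.***

- For fixed width and branching, we construct in polynomial time a QP whose solutions give exactly the witnesses in the template (Theorems 1 and 2). This covers quadratic witnesses with a fixed number of inequalities, for programs of any degree whose transitions and targets each mention boundedly many variables.
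- For fixed $k$ and a fixed number of transitions, we synthesize linear witnesses of linear programs in deterministic polynomial time (Theorem 3).
- We show that a sound and complete polynomial-time reduction to QP becomes impossible, unless ∃∀ℝ = ∃ℝ, after any one of four relaxations: cubic expressions in place of quadratic ones, unbounded width of the program, unbounded width of the witness, or unbounded branching for IRWs (Theorems 4 and 5).

For linear programs with fixed bounds $k\ge 30$ on the inequalities and $t\ge 3$ on the transitions, this gives a full classification (Corollary 1):

| Degree of the witness | Existence of an IRW or UIRW |
|---|---|
| 1 | in P |
| 2 | ∃ℝ-complete |
| any fixed $d\ge 3$ | ∃∀ℝ-complete |

***Novelty.*** The tractability of a fixed number of quadratic equations is due to Barvinok [1993] and to Grigoriev and Pasechnik [2005]. Our Lemma 2 adapts the deformation argument of the latter. Its applications to witness synthesis, and our lower bounds, are new to our knowledge.

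## 2 INDUCTIVE REACHABILITY WITNESSES

***Transition Systems.*** A system $S=(\mathbf V,\mathbf L,\ell_0,I,\Theta)$ has $r$ real variables $\mathbf V$, locations $\mathbf L$, an initial location $\ell_0$, an initial assertion $I$ and transitions $\Theta$. An *assertion* is a conjunction of strict or non-strict polynomial inequalities. Coefficients in the input are rational.

A transition $\theta=(\ell,\ell',\varphi,\mu)$ leads from the state $(\ell,x)$ to $(\ell',\mu(x,y))$ for every $y$ satisfying the assertion $\varphi(x,y)$. Here $\mu$ is a polynomial map and $y$ is a tuple of non-deterministic real *inputs*. The model of Asadi et al. is the case without inputs.

Every state is assumed to have a successor. We write $\Theta_\ell$ for the transitions leaving $\ell$, and call $S$ *$\beta$-branching* if $|\Theta_\ell|\le\beta$ for all $\ell$. The target is given by an assertion $\tau_\ell$ at each location.

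***Witnesses.*** A witness consists of an assertion $A_\ell$ with non-strict inequalities and a polynomial $f_\ell$ at each location, a number $\epsilon$, and a valuation $\nu$. Its coefficients may be any reals. We require

$$\epsilon>0\ \wedge\ I(\nu)\ \wedge\ A_{\ell_0}(\nu)\tag{1}$$

and, at every location $\ell$,

$$\forall x\quad A_\ell(x)\ \Rightarrow\ f_\ell(x)\ge 0\ \wedge\ \big(\tau_\ell(x)\vee \mathrm{Step}_\ell(x)\big).\tag{2}$$

Let $\mathrm{Good}_\theta$ stand for $A_{\ell'}(\mu(x,y))\wedge f_{\ell'}(\mu(x,y))\le f_\ell(x)-\epsilon$. Then $\mathrm{Step}_\ell$ is

$$\bigvee_{\theta\in\Theta_\ell}\exists y\,(\varphi\wedge \mathrm{Good}_\theta)\ \text{ for an IRW},\qquad \bigwedge_{\theta\in\Theta_\ell}\forall y\,(\varphi\Rightarrow \mathrm{Good}_\theta)\ \text{ for a UIRW}.$$

A non-negative function cannot drop by $\epsilon$ forever. So an IRW shows that some run from $(\ell_0,\nu)$ reaches the target, and a UIRW shows that all such runs do. The two notions coincide on deterministic systems.

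***Degrees.*** A *$(d,k)$-witness* has degree at most $d$ and at most $k$ inequalities in each $A_\ell$. It is *explicitly bounded* if each $A_\ell$ contains an inequality with a bounded solution set. A *$(d,k)$-system* has no inputs, has degree at most $d$, and has at most $k$ inequalities in each assertion, including the targets. We call the case $d=1$ *$k$-linear*.

***Complexity Classes.*** A *QP* is a system of quadratic equations and inequalities with rational coefficients. The classes ∃ℝ and ∃∀ℝ consist of the problems that reduce in polynomial time to the truth of existential, respectively existential-universal, sentences over the reals. Feasibility of a QP is ∃ℝ-complete. The equality ∃∀ℝ = ∃ℝ would be the real analogue of $\Sigma_2^p=\mathrm{NP}$.

## 3 SYSTEMS AND WITNESSES OF BOUNDED WIDTH

***Width.*** A *feature* is a polynomial of degree at most 2 in the program variables. It may involve all of them. A list of polynomials, or an assertion, has *width $s$* if it is presented as $G_1(q),G_2(q),\dots$ for a single tuple $q=(q_1,\dots,q_s)$ of features. The *outer polynomials* $G_i$ are encoded densely. Their number and degrees are arbitrary.

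A transition has width $s$ if it has at most $s$ inputs and, for a single tuple $q$ of $s$ features, its guard consists of inequalities on polynomials $G_i(q(x),y)$ and its update is presented as

$$\mu(x,y)=Ux+b+\sum_{j=1}^{s}P_j(q(x),y)\,w_j .\tag{3}$$

Here $U$ is a rational matrix, $b$ and the $w_j$ are rational vectors, and the $P_j$ are densely encoded polynomials. A system has width $s$ if its transitions and targets do.

***Templates.*** A *template of width $s$* presents, at each location, the polynomials of $A_\ell$ and $f_\ell$ as a list of width $s$. Each coefficient of a feature or an outer polynomial is a rational number or an unknown. Thus the features themselves can be synthesized.

**Example 1.** Every $(2,k)$-system with affine updates has width $k$. A system of any degree has width $s$ if each transition and each target mentions at most $s$ variables and inputs. The $(2,k)$-witnesses are exactly the valid instances of a single template of width $k+1$, whose features are unknown and whose outer polynomials are the coordinates. □

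**Remark 1.** Theorem 14 of Asadi et al. [2020] needs a repair as stated in the arXiv version, whose numbering we use. Take one variable, initially $0$, a transition guarded by $x\ge0$ to a target location, and an unguarded transition to a non-target sink. Neither transition changes $x$. An explicitly bounded quadratic IRW clearly exists.

In any IRW, some inequality $g\ge0$ at the sink fails at $0$. Their algorithm must then refute $A_{\ell_0}\wedge -x>0\wedge -g>0$. Its two Putinar identities fail on evaluation at $0$. Substituting complex square roots for the auxiliary variables in its Nullstellensatz identity would make $x$ or $g$ the zero polynomial. So its QP is infeasible for all $\Upsilon_i$. We compare our results with the intended statement and do not use it.

## 4 SYNTHESIS OF WITNESSES

### 4.1 A Complete Reduction for Bounded Width

***Problem Definition.*** Given a $\beta$-branching system of width $s$ and a template of width $s$, we want a QP that describes all IRWs, or all UIRWs, in the template.

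***Mathematical Tools.*** A *real algorithm* uses arithmetic operations and comparisons on real numbers at unit cost, with no built-in constants other than 0 and 1. In counting the variables of a formula, we count each quantifier separately.

**Lemma 1** ([Renegar 1992; Basu et al. 2006]). *Consider first-order formulas over $\mathbb R$ with a fixed number of variables and densely encoded polynomials.*

*(a) A real algorithm decides sentences with real coefficients in polynomially many steps.*

*(b) For rational coefficients, satisfiability is decidable in polynomial time on a Turing machine. A satisfying point can be computed in polynomial time in the form $u_i=g_i(\alpha)/g_0(\alpha)$. Here $\alpha$ is the only root of a polynomial $h$ in a rational interval $[\alpha_-,\alpha_+]$, the polynomials $h,g_i$ have integer coefficients, and $g_0(\alpha)\ne0$.*

**Lemma 2** (Proof in Appendix A). *Fix $m$. Given a map $Q:\mathbb R^r\to\mathbb R^m$ of degree at most 2, a real algorithm computes in polynomially many steps a formula $\mathrm{Im}_Q(u)$ that defines $Q(\mathbb R^r)$ and has at most $2m+8$ quantified variables. For rational $Q$, the computation takes polynomial time on a Turing machine.*

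***The Synthesis Algorithm.*** Steps 1–3 describe a real algorithm, the *checker*, that receives values for $\epsilon$, $\nu$ and the unknowns. Step 4 turns the checker into a QP.

***Step 1. Collecting Features.*** Let $\theta$ lead from $\ell$ to $\ell'$ with update (3). Let $g$ be a template feature at $\ell'$, with Hessian matrix $H$. Taylor's formula is exact for $g$:

$$g(\mu(x,y))=g(Ux+b)+\sum_jP_j\cdot\big(\nabla g(Ux+b)\cdot w_j\big)+\tfrac12\sum_{i,j}P_iP_j\,w_i^{\mathsf T}Hw_j.\tag{4}$$

The functions $g(Ux+b)$ and $\nabla g(Ux+b)\cdot w_j$ are $s+1$ features. Let $Q_\ell$ list these for all $\theta\in\Theta_\ell$ and all $g$, together with the features of these transitions, of $\tau_\ell$, and of the template at $\ell$. Then $Q_\ell$ has at most $2s+\beta s(s+2)$ components.

***Step 2. Removing the Program Variables.*** By (4), every polynomial in (2) is a polynomial in $Q_\ell(x)$ and the inputs. The checker computes these polynomials and writes (2) as $\forall x\ \Psi_\ell(Q_\ell(x))$. This is equivalent to

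$$\forall u\quad \mathrm{Im}_{Q_\ell}(u)\Rightarrow\Psi_\ell(u).\tag{5}$$

For a UIRW, condition (2) is a conjunction of one condition per transition, and the checker treats each separately.

**Example 2.** Consider the update $x_1:=x_1+x_2^5$. It turns a feature $g$ into $g+x_2^5\,\partial_1g+\frac12H_{11}x_2^{10}$. This may have degree 10 and involve all $r$ variables, but it is a polynomial in the three features $g$, $\partial_1g$ and $x_2$. □

***Step 3. Checking.*** The checker evaluates (1) and decides each sentence (5) by Lemma 1(a). It accepts if all are true.

***Step 4. Producing the QP.*** We unroll the checker into a circuit with gates $+,-,\times$ and tests. A test outputs 1 on non-negative arguments and 0 otherwise. This is the standard simulation of real machines by circuits [Blum et al. 1998], and it takes time polynomial in the number of steps.

Each gate receives a variable, and each arithmetic gate gives one equation of degree at most 2. A test with argument $u$ and output $o$ gives

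$$o^2=o,\quad u=op-(1-o)p',\quad p=w^2,\quad p'=w'^2,\quad w'w''=1,$$

with fresh variables $p,p',w,w',w''$. Finally, we require the circuit's output to be 1.

**Theorem 1** (Soundness and Completeness, Proof in Appendix A). *An assignment to $\epsilon$, $\nu$ and the template unknowns extends to a solution of the QP if and only if it is an IRW (respectively, a UIRW).*

**Theorem 2** (Complexity, Proof in Appendix A). *For fixed $s$ and $\beta$, the QP is computed in time polynomial in the sizes of the system and the template. For UIRWs, it is enough to fix $s$.*

### 4.2 Linear Witnesses in Polynomial Time

***Problem Definition.*** We now take all features to be affine and bound the number of transitions. The number of unknowns still grows with $r$. We want to find a witness without solving a QP.

***Mathematical Tool.*** We use the following result to recover the witness once its existence is known.

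**Lemma 3** ([Grigoriev and Pasechnik 2005, Theorem 1.2]). *Fix $m$. Given a rational map $Q:\mathbb R^n\to\mathbb R^m$ of degree at most 2 and a densely encoded rational polynomial $p$ in $m$ variables, one can compute in polynomial time a real algebraic zero of $p\circ Q$, if a real zero exists.*

***Overview of the Approach.*** The range of an affine map is determined by its constant term and by the Gram matrix of its coefficient vectors. So validity of a witness depends on only boundedly many quadratic functions of the unknowns. We apply Lemma 2 to the space of unknowns.

**Theorem 3** (Proof in Appendix A). *Fix $s$ and $t$. Consider systems with at most $t$ transitions and templates with at most $t$ unknowns in their outer polynomials. Suppose that the system, its initial assertion and the template have width $s$ and use only affine features. Then one can decide in deterministic polynomial time whether the template contains an IRW (or a UIRW), and if so compute one with real algebraic coefficients.*

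*In particular, this holds for $k$-linear witnesses of $k$-linear systems, when $k$ and the number of transitions are fixed.*

**Remark 2.** Without a bound on the transitions, the IRW problem is NP-hard already for one variable. A chain of choices between $x:=x+w_i$ and skip encodes Subset Sum, and a successful path is itself a 2-linear IRW.

## 5 LOWER BOUNDS

***Gap Problems.*** The *$(d,k)$-gap problem* asks us to distinguish systems that have an explicitly bounded $(d,k)$-IRW from systems whose target is unreachable. Every sound reachability analysis that succeeds whenever such a witness exists solves this problem. The lower bounds therefore apply whatever proof rule the analysis uses.

A *single-loop linear system* has the following form, with $g,\mu_0,\mu_+,\mu_-$ affine, an unconstrained initial valuation and one linear target inequality:

$$x:=\mu_0(x);\qquad \textbf{while true: if } g(x)>0 \textbf{ then } x:=\mu_+(x)\textbf{ else } x:=\mu_-(x).$$

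It is deterministic and has three transitions.

**Theorem 4** (Proof in Appendix B). *For single-loop linear systems, the $(2,30)$-gap problem is ∃ℝ-hard and the $(3,30)$-gap problem is ∃∀ℝ-hard.*

**Corollary 1** (Trichotomy). *Fix $k\ge30$, $t\ge3$ and $d\ge 1$. For $k$-linear systems with at most $t$ transitions, existence of a $(d,k)$-IRW is in P if $d=1$, ∃ℝ-complete if $d=2$, and ∃∀ℝ-complete if $d\ge3$. The same holds for UIRWs.*

*Proof.* Theorem 3 gives the upper bound for $d=1$, and Theorems 1 and 2 give it for $d=2$. For $d\ge3$, conditions (1) and (2) form an existential-universal sentence of polynomial size. Hardness follows from Theorem 4, since an unreachable target has no witness. □

Thus features cannot be allowed to be cubic. The other hypotheses of Theorem 2 are needed as well.

**Theorem 5** (Proof in Appendix B). *The following problems are ∃∀ℝ-hard:*

*(i) the $(2,30)$-gap problem for deterministic 2-branching $(2,1)$-systems;*

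*(ii) the $(2,k)$-gap problem for deterministic 2-branching 1-linear systems, with $k$ given in unary;*

*(iii) the $(2,30)$-gap problem for systems of width 1 with unbounded branching.*

**Remark 3.** Unless ∃∀ℝ = ∃ℝ, part (i) rules out any sound and complete polynomial-time reduction to QP for all $(d,k)$-systems and $(d,k)$-witnesses, for fixed $d\ge2$, $k\ge30$ and $\beta\ge2$. This holds even for explicitly bounded witnesses. Some restriction such as bounded width is therefore unavoidable.

## 6 RELATED WORKS

***Certificate-based Synthesis.*** Colón et al. [2003] use Farkas' Lemma to synthesize linear invariants, and Chatterjee et al. [2020] use Putinar's theorem for polynomial ones. Goharshady et al. [2023] add the Real Nullstellensatz and prove NP-hardness of their synthesis problem. Chatterjee et al. [2026] handle real-valued choices through polynomial strategy templates, with semi-completeness on compact domains. These methods need no bound on the width and have been implemented. Ours is exact on a narrower class, and it needs no strategy template for inputs.

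***Polynomial-time Cases.*** The closest predecessor of Theorem 3 that we know is due to Leike [2014, Theorem 7.4]. He finds, in polynomial time, invariants of linear lasso programs that depend on a constant number of loop inequalities. Theorem 3 allows any control-flow graph of bounded size, mutually inductive inequalities, and the disjunctive condition of an IRW.

***Few Quadratic Constraints.*** Basu et al. [2009] extend the algorithms for few quadrics to systems with a few further variables of high degree. Formula (4) puts verification conditions in a similar form.

***Unbounded Templates.*** Monniaux [2026] shows that existence of polyhedral invariants for linear systems is undecidable when the number of inequalities is not bounded. Our results concern templates of a given size.

## 7 CONCLUSION

For bounded width and branching, witness synthesis has a sound and complete polynomial-time reduction to QP. For linear witnesses of linear programs with boundedly many inequalities and transitions, the QP is unnecessary. For cubic witnesses, no such reduction exists unless ∃∀ℝ = ∃ℝ.

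The exponents of our algorithms grow with the fixed parameters, and we make no claim about practical speed. Finding a small explicit encoding in the quadratic case is a natural next step.

## A PROOFS OF THE RESULTS IN SECTION 4

**Proof of Lemma 2.** Put $n=r+1$ and $h=m+1$, and write $z=(z_0,x)\in\mathbb R^n$. Let $H_1,\dots,H_m$ be the symmetric matrices of the forms $z_0^2Q_i(x/z_0)$, and let $H_h$ be that of $z_0^2$. Define

$$F(z)=(z^{\mathsf T}H_iz)_{i=1}^h,\qquad K=\{F(z):|z|=1\}.$$

The set $K$ is compact, and $u\in Q(\mathbb R^r)$ if and only if $t\cdot(u,1)\in K$ for some $t>0$.

Let $D=\mathrm{diag}(1,\dots,n)$ and $H_0=H_{h+1}=0$. Set

$$B_i(\zeta)=H_i+\zeta D^i,\qquad M(\zeta,\lambda)=\sum_{i=0}^{h+1}\lambda_iB_i(\zeta).$$

*Claim 1. For all but finitely many $\zeta$, every $\lambda\neq0$ satisfies $\dim\ker M(\zeta,\lambda)\le h+1$.*

The condition $\dim\ker\sum_i\lambda_i(\zeta'H_i+\zeta D^i)\ge h+2$ defines a Zariski-closed subset of $\mathbb P^{h+1}(\mathbb C)\times\mathbb P^1(\mathbb C)$. Its projection to $\mathbb P^1(\mathbb C)$ is Zariski-closed, because projective space is complete.

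At $(\zeta':\zeta)=(0:1)$, the matrix is $\mathrm{diag}(\pi(1),\dots,\pi(n))$ for a non-zero polynomial $\pi$ of degree at most $h+1$. Its kernel has dimension at most $h+1$. So the projection misses a point, and is therefore finite. This proves Claim 1.

Let $c=\min(n,h+1)$. For a set $J$ of $c$ coordinates and $v\in\mathbb R^c$, let $v_J\in\mathbb R^n$ have the entries of $v$ on $J$ and zeros elsewhere. Put $Z_J=\mathrm{adj}(M(\zeta,\lambda))\,v_J$.

*Claim 2. $K$ is the closure of the set of points $F(Z_J)/|Z_J|^2$ with $Z_J\ne0$, over all $J,\zeta,\lambda,v$.*

All these points lie in the closed set $K$. Conversely, take a unit vector $z$ and a small $\zeta\ne0$ that satisfies Claim 1. Among the unit vectors $z'$ with $z'^{\mathsf T}B_iz'=z^{\mathsf T}B_iz$ for $1\le i\le h$, choose one that maximizes $z'^{\mathsf T}B_{h+1}z'$. Then $\|F(z')-F(z)\|_\infty\le|\zeta|n^h$.

Since $B_0=\zeta\,\mathrm{Id}$, the unit sphere is a level set of the form given by $B_0$. The vectors $B_0z',\dots,B_{h+1}z'$ must be linearly dependent, since otherwise the implicit function theorem would let us increase the objective. So $z'\in\ker M$, where $M=M(\zeta,\lambda)$ for some real $\lambda\ne0$.

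Let $\Pi$ be the orthogonal projection onto $\ker M$. Its rank is at most $c$, so $c$ of its columns span its range. Hence $z'=\Pi v_J$ for some $J$ and $v$. As $M$ is symmetric,

$$z'=\lim_{\rho\to0}\rho\,(M+\rho\,\mathrm{Id})^{-1}v_J .$$

Each vector in this limit has the form $Z_J$: replace $\lambda_0$ by $\lambda_0+\rho/\zeta$, and $v$ by $\rho v/\det(M+\rho\,\mathrm{Id})$. So $F(z')$ lies in the closure. Letting $\zeta\to0$ proves Claim 2.

With $u_h:=1$, we can therefore take $\mathrm{Im}_Q(u)$ to be

$$\exists t>0\ \ \forall\eta>0\ \ \exists\zeta,\lambda,v\quad\bigvee_J\ \sum_{i=1}^h\big(Z_J^{\mathsf T}H_iZ_J-t\,u_i|Z_J|^2\big)^2<\eta\,|Z_J|^4 .$$

The strict inequality forces $Z_J\neq0$. There are at most $2m+8$ quantified variables and at most $n^{m+2}$ disjuncts, each of degree $O(n)$.

The adjugate is computed with polynomially many ring operations [Berkowitz 1984] on polynomials of degree $O(n)$ in a fixed number of variables. For rational $Q$, we clear denominators, and all intermediate coefficients have polynomial bit length. □

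**Proof of Theorem 1.** Identity (4) and Lemma 2 hold for all real coefficients. So (5) is equivalent to (2) under every assignment, and the checker accepts exactly the witnesses.

The equations for a test gate are solvable exactly when $o=1$ and $u\ge0$, or $o=0$ and $u<0$. By induction along the circuit, the gate equations are always solvable and force each gate variable to its true value. The output equation thus holds exactly when the checker accepts. □

**Proof of Theorem 2.** The number of components of $Q_\ell$, and hence the number of variables of (5), is bounded in terms of $s$ and $\beta$. For UIRWs each sentence concerns one transition, so the bound depends only on $s$.

The polynomials of $\Psi_\ell$ arise from a bounded number of nested substitutions of dense polynomials in boundedly many variables. They have polynomial degree and are computed in polynomially many steps. By Lemmas 1(a) and 2, the checker takes polynomially many steps. So Step 4 takes polynomial time. □

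**Proof of Theorem 3.** Every location has an outgoing transition, so $|\mathbf L|\le t$ and the system is $t$-branching. Let $\phi$ list the unknown coefficients of the features. Let $e$ list $\epsilon$ and the unknowns of the outer polynomials.

All Hessians in (4) vanish. So $\Psi_\ell$ is a formula $\Psi_\ell(u,e)$ with rational coefficients that does not mention $\phi$. Moreover, $Q_\ell(x)=C_\ell x+c_\ell$, where the entries of $C_\ell$ and $c_\ell$ are affine in $\phi$. The matrices $C_\ell$ and $\Gamma_\ell=C_\ell C_\ell^{\mathsf T}$ have the same range. Hence (2) is equivalent to

$$\forall u'\quad\Psi_\ell(c_\ell+\Gamma_\ell u',\,e),$$

where $u'$ has bounded dimension.

Put $X=(\phi,e,\nu)$. Let $Q^*(X)$ list $e$, the entries of all $c_\ell$ and $\Gamma_\ell$, and the values at $\nu$ of the features of $I$ and $A_{\ell_0}$. This is a rational map of degree at most 2 with boundedly many components. We have shown that $X$ is a witness if and only if $\Xi(Q^*(X))$ holds, for a formula $\Xi$ that has boundedly many variables and is computable in polynomial time.

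By Lemmas 2 and 1(b), we can decide in polynomial time whether $\mathrm{Im}_{Q^*}(u)\wedge\Xi(u)$ is satisfiable. If it is, we obtain a solution $u^*$ described by $h,g_i,\alpha_\pm$. Apply Lemma 3 to the map $(X,T,W)\mapsto(Q^*(X),T,W)$ and the polynomial

$$p(u,T,W)=h(T)^2+\sum_i\big(g_0(T)u_i-g_i(T)\big)^2+\big((T-\alpha_-)(\alpha_+-T)-W^2\big)^2 .$$

The composition has a zero, and each zero has $Q^*(X)=u^*$. So it yields a witness. □

## B PROOFS OF THE RESULTS IN SECTION 5

We first put real sentences in a normal form. We then build a linear program that tests the normal form on a grid, and give it a witness. Finally, we merge its locations into one loop.

### B.1 A Normal Form

A *clause* is a finite list of rational polynomials in $a\in\mathbb R^n$ and $x\in\mathbb R^m$. It *holds* at $(a,x)$ if one of its members is positive there. A list of clauses is

- *positive* if there is $a\in[0,1]^n$ such that all clauses hold for all $x\in\mathbb R^m$;
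- *negative* if for every $a\in[0,1]^n$ some clause fails at some $x\in[0,1]^m$.

A *simple* clause is a single polynomial in $a$ of degree at most 2.

**Lemma 4.** *Distinguishing positive from negative lists is ∃ℝ-hard when $m=0$ and all clauses are simple. It is ∃∀ℝ-hard when all clauses but one are simple and that one has any one prescribed form among the following, where the $e_i$ have degree at most 2:*

*(a) $\{e_1,-e_1,e_2,-e_2,\dots\}$;*

*(b) $\{\sum_ie_i^2\}$;*

*(c) $\{p_1,p_2\}$, with $p_1,p_2$ of degree at most 3.*

*Proof.* There is a constant $D$ such that deciding

$$\exists a\in\mathbb R^n\ \forall x\in\mathbb R^m\quad F(a,x)\ge0\tag{6}$$

is ∃∀ℝ-complete for integer polynomials $F$ of degree at most $D$. This is the complement form of [Schaefer and Štefankovič 2024, Proposition 2.6]. For $m=0$ the problem is ∃ℝ-hard, since deciding whether a quartic $f$ has a real zero is ∃ℝ-complete [ibid., Proposition 2.1] and we may take $F=-f^2$.

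*Passing to strict inequalities on cubes.* We use the usual repeated-squaring argument and the following bound. Suppose that a formula with integer polynomials of bounded degree and at most two quantifier blocks defines a subset of $\mathbb R$. Then its non-zero boundary points exceed $2^{-2^N}$ in absolute value, where $N$ is a fixed polynomial in the formula's length. This follows from quantifier elimination [Basu et al. 2006, Theorem 14.16] and Cauchy's root bound.

Let $\tilde F(a,b,x,x_0)=(bx_0)^DF(a/b,x/x_0)$ and $X=[-1,1]^m\times[0,1]$. If $m=0$, omit $x_0$. For $b>0$, continuity shows that $F(a/b,\cdot)\ge0$ on $\mathbb R^m$ if and only if $\tilde F(a,b,\cdot)\ge0$ on $X$.

Let $B$ be the set of $b>0$ for which this holds for some $a\in[-1,1]^n$. If (6) is false, $B$ is empty. Otherwise $B$ is an interval with left endpoint 0, and by the bound it contains a neighbourhood of $2^{-2^N}$.

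Let $v$ be the maximum of $\min_X\tilde F(a,b_N,\cdot)$ over the compact set of $a\in[-1,1]^n$ and $b_0,\dots,b_N\in[0,1]$ with $b_0\ge\frac12$ and $b_{i+1}\ge b_i^2$. If (6) is false, then $v<0$. A second use of the bound then gives $v<-2^{-2^{N'}}$, with $N'$ polynomially bounded. Add variables $\omega_0,\dots,\omega_{N'}\in[0,1]$ and the simple clauses

$$b_0>\tfrac12,\qquad b_{i+1}>b_i^2,\qquad\omega_0<\tfrac12,\qquad\omega_{i+1}<\omega_i^2 .$$

Put $G=\tilde F(a,b_N,\cdot)+\omega_{N'}$. If (6) is true, these clauses can be satisfied with $b_N\in B$ and $\omega_{N'}>0$, and then $G>0$ on $X$ for a suitable $a$. If (6) is false, they force $\min_XG<0$.

After rescaling and renaming, (6) is equivalent to the following statement: some $a\in[0,1]^n$ satisfies a list of simple clauses and has $G(a,\cdot)>0$ on $[0,1]^m$. The degree $D'$ of $G$ is bounded. Let $C$ be the sum of the absolute values of its coefficients $G_\alpha$.

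*The case $m=0$.* Add $\zeta\in[0,1]$ and a variable $u_\alpha\in[0,1]$ for each non-constant monomial $a^\alpha$ of degree at most $D'$. Put $u_0=1$, and fix a factorization $a^\alpha=a^{\alpha'}a_i$ of each monomial. Replace $G>0$ by

$$-\zeta<u_\alpha-u_{\alpha'}a_i<\zeta,\qquad\sum_\alpha G_\alpha u_\alpha>CD'\zeta .$$

These simple clauses imply $|u_\alpha-a^\alpha|\le|\alpha|\zeta$ by induction, and hence $G(a)>0$. Conversely, if $G(a)>0$, they hold with $u_\alpha=a^\alpha$ and a small $\zeta>0$.

*Forms (a) and (b).* Consider the equations $x_j=x_j'^2$ and $1-x_j=x_j''^2$, exact product equations that define a variable $u_\alpha$ for each monomial in $(a,x)$ of degree at most $D'$, and $\sum_\alpha G_\alpha u_\alpha+Cw^2=0$. Call them $e_i=0$, and include all new variables in $x$.

For $a\in[0,1]^n$, they have a real solution exactly when $G(a,\cdot)\le0$ somewhere on the original cube. In that case they have a solution with all coordinates in $[0,1]$. Each of the clauses (a) and (b) fails exactly at the solutions.

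*Form (c).* This step is in the spirit of Nesterov's [2003] hardness proof for cubic optimization on the sphere. Write $z=(a,x)\in\mathbb R^M$ and $e_i(z)=L_i(z,zz^{\mathsf T})$ with $L_i$ affine. With new universal variables $Y\in\mathbb R^{M\times M}$ and $h$, put

$$p_1=|z|^2-Mh,\qquad p_2=\sum_{i,j}(Y_{ij}-z_iz_j)^2+\big(M^2h^2-|z|^4\big)+\sum_iL_i(z,Y)^2 .$$

The quartic terms of $p_2$ cancel, so it has degree at most 3. If $p_1\le0$, all three summands of $p_2$ are non-negative. Then $p_2\le0$ forces $e_i(z)=0$ for all $i$. Conversely, a solution $z\in[0,1]^M$ gives $p_1=p_2=0$ at $Y=zz^{\mathsf T}$ and $h=|z|^2/M$, which lie in the unit cube. □

### B.2 A Linear Program That Tests the Clauses

**Lemma 5.** *Let $d\in\{2,3\}$. From a list of clauses, each with at most $\kappa$ polynomials of degree at most $d$, one can compute in polynomial time a deterministic 2-branching 1-linear system with two properties. If the list is negative, the target is unreachable. If the list is positive, there is a $(d,\kappa+9)$-IRW whose sets $A_\ell$ are bounded.*

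*Proof.* The variables are $a$ and $x$, a threshold $\eta$, a step size $\delta$, and four *scratch variables* $\sigma_1,\sigma_2,y,z$. The initial valuation is unconstrained.

A *factor* is one of $1$, $\eta$, $a_i$ and $(x_j+m)/(2m)$. All factors lie in $[0,1]$ when $a_i,\eta\in[0,1]$ and $|x|^2\le m$. For each polynomial $p$ in the list, write $p-\eta$ as a sum of terms $c\,uvw$, with $c$ rational and $u,v,w$ factors. When $d=2$, take $u=1$.

Let $E$ be the largest value of $3\sum|c|$ over these expansions, so $E\ge3$. On the unit cubes, each $p$ is $E$-Lipschitz in $x$ for the maximum norm.

In the program below, loops written `FOR` are unrolled during the construction. A failed `assert` leads to a sink `fail`. A failed `assume` leads to a sink `accept`, which is the target.

```
    assert δ > 0;  assert 2Eδ ≤ η;  assert η ≤ 1
    FOR each i:  assert a_i ≥ 0;  assert a_i ≤ 1
    (x, σ1, σ2, y, z) := 0
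G:  FOR j = 1..m:  assume x_j ≥ 0;  assume x_j ≤ 1
    FOR each clause:
        FOR each p in the clause:
            FOR each term c·u·v·w of p − η:
                while σ1 < v:  (σ1, y) := (σ1 + δ, y + u)
                while σ2 < w:  (σ2, z) := (σ2 + δ, z + c·y)
                (σ1, σ2, y) := 0
            if z > 0:  z := 0;  jump past the code of this clause
            else:      z := 0
        goto fail
    FOR j = 1..m:
        if x_j + δ ≤ 1:  (x_1..x_{j-1}, x_j) := (0..0, x_j + δ);  goto G
    goto accept
```

The locations are the tests and the two sinks. The assignments and jumps following a test belong to its outgoing transitions. All guards and updates are affine.

*Negative lists.* Consider a run that passes the assertions, so $0<\delta\le1$. It enumerates the grid $(\delta\mathbb Z\cap[0,1])^m$, and no `assume` ever fails. It can therefore accept only after passing every clause at every grid point.

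The two loops for a term add $c\,u\sigma_1\sigma_2$ to $\delta^2z$, where $\sigma_1\in[v,v+\delta]$ and $\sigma_2\in[w,w+\delta]$. This differs from $c\,uvw$ by at most $3|c|\delta$. So at the test $z>0$,

$$|\delta^2z-(p-\eta)|\le E\delta.\tag{7}$$

Some clause fails at some point of the cube. At a grid point within distance $\delta$ of it, every $p$ in that clause is at most $E\delta$. There (7) gives $\delta^2z\le2E\delta-\eta\le0$ for every such $p$. So the run does not accept.

*Positive lists: the sets.* Fix a suitable $a$. By compactness, there is $\gamma>0$ such that, whenever $|x|^2\le m$, every clause has a member with value at least $\gamma$. Choose $\eta=\min(1,\gamma/4)$ and $\delta=\eta/(2E)$.

At `fail`, the set is empty. Every other $A_\ell$ contains one quadratic inequality, a sum of squares being at most 0, which fixes $a,\eta,\delta$ and the variables declared zero below. In all other inequalities, $a,\eta,\delta$ are replaced by their values.

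1. At the assertions, $x$ and the scratch variables are zero.
2. At the two assumptions on $x_j$, the scratch variables are zero, $|x|^2\le4m$, and $\sum_{i<j}x_i^2\le j-1$. At the second we also have $x_j\ge0$.
3. At all later tests, $|x|^2\le m$. Within the code for $p$, we also have $p'\le2\eta$ for each earlier $p'$ of the same clause.
4. At the two loops for a term $c\,uvw$, let $P$ be the sum of the earlier terms of $p-\eta$, and let $E'$ be three times the sum of their absolute coefficients. We require
$$\delta y=u\sigma_1,\qquad\sigma_1\le v+\delta,\qquad0\le\sigma_2\le w+\delta,\qquad|\delta^2z-P-c\,u\sigma_1\sigma_2|\le E'\delta.$$
At the first loop, $\sigma_1\ge0$ and $\sigma_2$ is zero. At the second, $\sigma_1\ge v$.
5. At a test $z>0$, inequality (7) holds and $\sigma_1,\sigma_2,y$ are zero.
6. At the tests $x_j+\delta\le1$, the scratch variables are zero.

These sets are bounded. At `accept`, take a ball that contains their images. Each location has at most $\kappa+9$ inequalities, all of degree at most $d$.

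*Inductiveness.* The assertions succeed by the choice of $a,\eta,\delta$. A failed assumption leads to the target. Successful assumptions extend the bound in item 2, ending with $|x|^2\le m$. From then on, all factors lie in $[0,1]$.

The first loop preserves $\delta y=u\sigma_1$. An iteration of the second loop changes $\delta^2z-c\,u\sigma_1\sigma_2$ by $\delta c(\delta y-u\sigma_1)=0$. The loop guards preserve the bounds on $\sigma_1$ and $\sigma_2$. On leaving the second loop, the error grows by at most $3|c|\delta$. This establishes item 4 for the next term, or (7) after the last term.

If $z\le0$, then (7) gives $p\le\eta+E\delta\le2\eta$, as item 3 requires. Since $2\eta<\gamma$, this cannot happen for the last member of a clause. So `fail` is never entered. A jump back to `G` gives $|x|\le\sqrt m+\delta\le2\sqrt m$, as item 2 requires.

*The ranking function.* Number the locations in program order, with `accept` last. Consider the tuple

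$$(\rho_1,\dots,\rho_q)=(x_m,\dots,x_1,\ \text{location number},\ \sigma_1,\sigma_2).$$

In every step from a non-target state of our sets, some component changes, and the first one that does increases by at least $\delta$. All components are bounded in absolute value by some $R\ge 1$.

Put $M=8R/\delta$ and $f=\sum_iM^{q-i}(R-\rho_i)$. This function is non-negative on our sets and affine at each location. If component $i$ is the first to change, $f$ drops by at least $\delta M^{q-i}-4RM^{q-i-1}\ge\delta/2$. Take $\epsilon=\delta/2$, and let $\nu$ be the single point of $A_{\ell_0}$. □

Adding one redundant ball inequality at each location makes a witness with bounded sets explicitly bounded.

**Proof of Theorem 5.** For (ii), apply Lemma 5 to Lemma 4(a).

For (i), use Lemma 4(b), and enlarge $E$ to a Lipschitz constant of $\sum_ie_i^2$ on the unit cube. Replace the code of this clause by the simultaneous assignment $y_i:=e_i(a,x)$ to fresh variables, followed by the test $\sum_iy_i^2>\eta$. Success resets the $y_i$ to zero, and failure leads to `fail`.

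If this clause fails at a point of the cube, the test fails at a nearby grid point, because $E\delta\le\eta$. In the positive case, the witness at the test contains $\gamma\le\sum_iy_i^2\le R'$ for a large $R'$, and the $y_i$ are declared zero elsewhere. The rest of the proof of Lemma 5 is unchanged.

For (iii), use Lemma 4(a). Replace the code of the long clause by one location. It has a transition guarded by $p>\eta$ to the subsequent code for each member $p$, and an unguarded transition to `fail`. If the clause fails at a point of the cube, only the last transition is enabled at a nearby grid point. In the positive case, one of the guarded transitions is enabled whenever $|x|^2\le m$. So the inequalities used at the tests $x_j+\delta\le1$ suffice here too.

In (i) and (iii), the explicitly bounded witness is quadratic and has at most 11 inequalities per location. □

### B.3 Merging the Locations

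**Proof of Theorem 4.** Let $S$ be the system of Lemma 5, with locations numbered $1,2,\dots$. For ∃ℝ-hardness we use the first case of Lemma 4, with $d=2$, $\kappa=1$ and $m=0$. For ∃∀ℝ-hardness we use case (c), with $d=3$ and $\kappa=2$. At each location, $S$ branches on $g_\ell>0$ for an affine $g_\ell$. At a sink, we take both branches to be the self-loop.

*The system.* For each location, introduce a variable $e_\ell$ and a copy $X^\ell$ of the variables of $S$. Encode the state $(\ell,\nu)$ by the point $\mathrm{enc}(\ell,\nu)$ with $e_\ell=1$, $X^\ell=\nu$ and all other coordinates zero. For a family $(h_\ell)$ of polynomial maps, put

$$\hat h=\sum_\ell\big(h_\ell(X^\ell)+(e_\ell-1)\,h_\ell(0)\big).$$

Then $\hat h(\mathrm{enc}(\ell,\nu))=h_\ell(\nu)$, and $\deg\hat h\le\max(1,\max_\ell\deg h_\ell)$.

Apply this to the $g_\ell$, and to the affine maps that send $\nu$ to the encoding of its successor on each branch. We obtain affine $g,\mu_+,\mu_-$ that simulate $S$ on encodings. Let $\mu_0$ send a point to $\mathrm{enc}(\ell_0,X^1)$, and let the target be $e_{\texttt{accept}}\ge1$ at the loop. This single-loop system reaches its target exactly when $S$ does.

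*The witness.* Suppose the list is positive. Pad the $A_\ell$ to $\kappa+9$ inequalities, and apply the same operation to these inequalities and to the $f_\ell$. It remains to exclude points that are not encodings, using boundedly many inequalities.

Put $J=\sum_\ell\ell\,e_\ell$ and impose the five inequalities

$$\sum_\ell e_\ell^2=1,\qquad\sum_\ell\ell\,e_\ell^2=J,\qquad\sum_\ell\ell^2e_\ell^2\le J^2 .$$

Every standard unit vector satisfies them. Conversely, they imply $\sum_\ell(\ell-J)^2e_\ell^2\le0$. So $e$ is supported on the single index $\ell=J$, and $J=\ell e_\ell$ gives $e_\ell=1$.

In the cubic case, put $\bar X=\sum_\ell X^\ell$ and add

$$\sum_\ell|X^\ell|^2-2\sum_\ell e_\ell\,(X^\ell\cdot\bar X)+|\bar X|^2\le0 .$$

When $e$ is a standard unit vector, the left side equals $\sum_\ell|X^\ell-e_\ell\bar X|^2$. So this inequality says exactly that the inactive copies vanish.

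In the quadratic case, the variables of $S$ are the four scratch variables and the tuple $W=(a,\eta,\delta)$. The witness fixes $W$ to one value $W^*$ throughout. Add $\sum_\ell|W^\ell-e_\ell W^*|^2\le0$. For each scratch variable $\sigma$, put $\bar\sigma=\sum_\ell\sigma^\ell$ and add

$$\sum_\ell e_\ell\sigma^\ell=\bar\sigma,\qquad\sum_\ell(\sigma^\ell)^2\le\bar\sigma^2 .$$

The equation says that the active copy equals $\bar\sigma$. The inequality then says that the other copies vanish.

In both cases, the resulting set at the loop is exactly the encoding of the witness set of $S$. It is bounded and inductive, and $\hat f$ ranks it. At the initial location, take a single point that $\mu_0$ maps to the encoding of the witness's initial state, and a sufficiently large constant rank.

With one redundant ball, the number of inequalities is at most $11+5+1+1=18$ in the cubic case and $10+5+13+1=29$ in the quadratic case. □
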